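# On the regular matroids of box-TDI perfect matching polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract** A box-totally dual integral (box-TDI) perfect matching polytope is described by a totally unimodular matrix, and so it determines a regular matroid. This paper asks which regular matroids arise in this way, up to minors.

We prove that exactly those with no $R_{10}$ minor arise. Thus the graphic and cographic pieces of Seymour's decomposition theorem occur in every combination, whereas its sporadic piece never does. Without box-total dual integrality, every rational matroid occurs as a minor, even for solid graphs.

We also show that bricks play the role of crosscaps. For a 4-connected graph $H$, the least number of bricks needed to obtain the cographic matroid of $H$ as a minor, with a box-TDI perfect matching polytope, is the nonorientable genus of $H$.

**Keywords** Perfect matching polytope · Box-totally dual integral polyhedron · Regular matroid · Nonorientable genus.

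## 1 Introduction

This paper studies the totally unimodular matrices that describe perfect matching polytopes.

A rational system $Ax\leqslant a$ is *totally dual integral (TDI)* if the dual of $\max\{w^\top x\colon Ax\leqslant a\}$ has an integer optimal solution whenever $w$ is integer and the maximum is finite. A polyhedron is *box-TDI* if it has a description that stays TDI under arbitrary rational bounds on the variables. Totally unimodular matrices give the basic examples, and a general characterization is given in [4].

Ding, Tan, and Zang [6] characterized the box-TDI matching polytopes. Grappe, Lacroix, and Pisanu [8] proved that the perfect matching polytope $P(G)$ of a matching covered graph $G$ is box-TDI exactly when $P(G)=\{x\colon Ax=a,\ x\geqslant\mathbf 0\}$ for a totally unimodular matrix $A$. The matroid of $A$ depends only on $G$, since it is the column matroid of the tight cut equations. We call it the *tight cut matroid* of $G$.

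Seymour [19] showed that the matroids of totally unimodular matrices, called *regular*, are assembled from graphic matroids, cographic matroids, and a ten-element matroid $R_{10}$. The tight cut matroid of a bipartite graph is graphic. *How much more of Seymour's theorem is reached by nonbipartite graphs?* We measure this by minors, which for matrices amounts to pivoting and taking submatrices. To our knowledge, the question has not been considered before.

The closest earlier results concern signed-graphic matroids, which include the tight cut matroids of graphs with at most one brick. Slilaty [20] proved that a connected cographic matroid $M^*(H)$ is signed-graphic if and only if $H$ is projective-planar. Qin, Slilaty, and Zhou [17] found the 31 regular excluded minors for signed-graphic matroids. Their list does not contain $R_{10}$, which is represented by the incidence matrix of $K_5$.

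**Contributions.** First, we prove that the minors of tight cut matroids of graphs with a box-TDI perfect matching polytope are exactly the regular matroids with no $R_{10}$ minor (Theorem 17). Box-TDIness is responsible for this exception: if we only require the graph to be solid, every rational matroid appears as a minor (Theorem 13).

Second, we determine how many bricks a cographic minor costs. For a 4-connected graph $H$, the minimum number of bricks of a graph with a box-TDI perfect matching polytope whose tight cut matroid has an $M^*(H)$ minor is the nonorientable genus of $H$ (Theorem 20). Slilaty's theorem implies that one brick forces $H$ to be projective-planar. Our result covers every number of bricks and includes the converse.

Finally, we characterize the graphs whose tight cut matroid is cographic by an embedding in a surface with one crosscap per brick (Theorem 7). For these graphs, this gives an explicit totally unimodular description, in height variables, of the kind asked for in [8].

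**Outline.** Section 2 gathers known results and introduces the tight cut matroid. Section 3 treats the cographic case. Section 4 contains the constructions. Section 5 proves that they are best possible and deduces the two main theorems.

## 2 Preliminaries

Graphs may have parallel edges. We follow [12] for matchings, [15] for matroids, and [13] for surfaces. We write $\Sigma_b$ for the sphere with $b$ crosscaps. The *nonorientable genus* $\tilde\gamma(H)$ is the least $b\geqslant0$ such that $H$ embeds in $\Sigma_b$, so it is zero for planar graphs.

### 2.1 Perfect matchings.

A connected graph with at least one edge is *matching covered* if each edge lies in a perfect matching. Such a graph has no cut vertex, and it has no bridge unless it is a single edge. A bipartite graph with color classes of equal size at least two is matching covered if and only if every nonempty proper subset $S$ of one fixed class has more than $|S|$ neighbors [12]. We call the two classes black and white.

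A cut is *tight* if every perfect matching has exactly one edge in it. Shrinking either shore of a tight cut $C$ to a vertex gives the two *$C$-contractions*, which are matching covered. Repeating this until all tight cuts are trivial yields bipartite graphs, the *braces*, and nonbipartite graphs, the *bricks*. Bricks are 3-connected. Their number $b(G)$ does not depend on the choices made [11], so it is additive over the two contractions of a tight cut.

Let $P(G)$ be the convex hull of the incidence vectors of the perfect matchings of $G$, and let $L(G)$ be the linear space parallel to its affine hull.

**Theorem 1 ([7, 11, 14])** For a matching covered graph $G=(V,E)$,
$$L(G)=\{x\colon x(C)=0\text{ for every tight cut }C\},\qquad \dim L(G)=|E|-|V|+1-b(G).$$

**Theorem 2 (Grappe et al. [8, Theorem 12])** For a matching covered graph $G$, the following are equivalent:

1. $P(G)$ is box-TDI;
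2. the affine hull of $P(G)$ is box-TDI;
3. $P(G)=\{x\colon Ax=a,\ x\geqslant\mathbf 0\}$ for some totally unimodular $A$.

This is stated in [8] for nonbipartite graphs. For bipartite graphs, all three statements hold.

### 2.2 Regular matroids.

We write $M(H)$ and $M^*(H)$ for the cycle matroid of a graph $H$ and its dual. We view a binary matroid as a family of vectors over $\mathrm{GF}(2)$, and a simple one as a set of nonzero vectors. The span of a family $A$ is $\langle A\rangle$. For a subspace $W$, we put $W^*=W\setminus\{0\}$.

A *model* of a simple binary matroid $R$ in a binary matroid $N$ is a linear map $\pi\colon\langle N\rangle\to\langle R\rangle$ such that its kernel is spanned by elements of $N$ and every element of $R$ is the image of an element of $N$. A model exists exactly when $N$ has an $R$ minor.

The matroid $R_{10}$ is regular, 3-connected, self-dual, of rank five, and neither graphic nor cographic. Its circuits have four or six elements.

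**Theorem 3 (Seymour [19])** Let $N$ be a regular matroid.

1. If $N$ is 3-connected and has an $R_{10}$ minor, then $N\cong R_{10}$.
2. If $N$ is not graphic, cographic, or isomorphic to $R_{10}$, then it is a 1-, 2-, or 3-sum of proper minors. That is, it has a partition $(A,B)$ such that $W=\langle A\rangle\cap\langle B\rangle$ has dimension at most two, and adjoining the vectors of $W^*$ to either $A$ or $B$ gives a matroid isomorphic to a proper minor of $N$.

Conversely, generalized parallel connections along a point or a triangle preserve regularity.

**Theorem 4 (Brylawski [1]; see [15, Section 11.4])** Let $N$ be a matroid on $E_1\cup E_2$ such that $C=E_1\cap E_2$ is a circuit of size two or three and $r(E_1)+r(E_2)=r(N)+r(C)$. If $N|E_1$ and $N|E_2$ are regular, then so is $N$.

### 2.3 The tight cut matroid.

Let $G$ be matching covered. Its *tight cut matroid* $T(G)$ is the column matroid of any real matrix with kernel $L(G)$. We mostly work with its dual $N(G)$, which is represented by the linear forms $x\mapsto x_e$ on $L(G)$.

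Contracting $X$ in $N(G)$ corresponds to imposing $x_e=0$ for all $e\in X$, and deleting $X$ corresponds to forgetting these coordinates. If $G$ is bipartite, then $L(G)$ is the space of circulations of $G$ oriented from black to white, and $N(G)=M^*(G)$.

**Lemma 5** Let $C$ be a tight cut of $G$, and let $G_1,G_2$ be the $C$-contractions, with edge sets $E_1,E_2$. Then $C$ is a circuit of $N(G)$, and
$$L(G)=\{x\colon x_{|E_1}\in L(G_1),\ x_{|E_2}\in L(G_2)\}.$$
Moreover, $N(G)|E_i=N(G_i)$ and $r(E_1)+r(E_2)=r(N(G))+r(C)$.

*Proof* The projection of $P(G)$ onto $\mathbb R^C$ is the standard simplex, so $C$ is a circuit. Its projection onto $\mathbb R^{E_i}$ is $P(G_i)$, so $N(G)|E_i=N(G_i)$. The right-hand side of the display therefore contains $L(G)$. Its dimension is $\dim L(G_1)+\dim L(G_2)-(|C|-1)$, which equals $\dim L(G)$ by Theorem 1. □

**Lemma 6** $P(G)$ is box-TDI if and only if $T(G)$ is regular. Moreover, if a totally unimodular matrix $A$ represents $T(G)$, then $L(G)=\ker A$ after negating some columns of $A$.

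*Proof* Since $P(G)$ contains a positive vector, the matrix in Theorem 2 has kernel $L(G)$. Hence box-TDIness implies regularity.

Now let $A$ be a totally unimodular representation of $T(G)$. Real representations of a binary matroid are unique up to row operations and column scaling [2]. So, after negating some columns, there is a positive vector $c$ with
$$L(G)=\{x\colon (c_ex_e)_e\in\ker A\}.$$
By Lemma 5, each $\delta(v)$ is a cocircuit of $T(G)$, so it is the support of a $\{0,\pm1\}$-vector $\varepsilon$ in the row space of $A$. The relation $\sum_e\varepsilon_ec_ex_e=0$ must be a multiple of $x(\delta(v))=0$. Thus $c$ is constant on each $\delta(v)$, and hence everywhere. Therefore $L(G)=\ker A$, the affine hull of $P(G)$ is box-TDI, and Theorem 2 applies. □

## 3 When is the tight cut matroid cographic?

We show that in the cographic case the dimension formula of Theorem 1 is Euler's formula. A *tension* of a digraph is a vector $\nabla p$ with value $p_w-p_u$ on each arc $(u,w)$.

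**Theorem 7** Let $G$ be matching covered. Then $T(G)$ is cographic if and only if $G$ has a cellular embedding in $\Sigma_{b(G)}$ whose dual $D$ can be oriented so that every tight cut of $G$ is a directed cycle of $D$. In that case, $L(G)$ is the tension space of $D$.

*Proof* Write $G=(V,E)$ and $b=b(G)$.

($\Leftarrow$) The tensions of $D$ lie in $L(G)$ by Theorem 1. By Euler's formula, they form a space of dimension $|V(D)|-1=|E|-|V|+1-b$. So they form all of $L(G)$, and $N(G)=M(D)$.

($\Rightarrow$) Let $N(G)=M(D)$, where $D$ has no isolated vertex. By Lemma 6, we can orient $D$ so that $L(G)$ is its tension space. By Lemma 5, each tight cut is a cycle of $D$. This cycle is directed, because every tension sums to zero on it. The cycles $\delta(v)$ cover $D$, and adjacent vertices of $G$ give cycles with a common edge, so $D$ is connected.

We prove by induction on $|V|$ that $D$ embeds in $\Sigma_b$ with the cycles $\delta(v)$ as its faces.

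Suppose first that $G$ is a brace or a brick. Take a polygon for each cycle $\delta(v)$ and glue the polygons along their common edges. This gives a connected closed surface $\Sigma$ whose vertices map onto those of $D$. By Theorem 1,
$$\chi(\Sigma)\geqslant |V(D)|-|E|+|V|=2-b,$$
with equality exactly when this map is a bijection.

If $b=0$, equality holds and $\Sigma$ is the sphere. If $b=1$, then $\Sigma$ is nonorientable. Otherwise, coloring each $v$ according to whether the direction of $\delta(v)$ agrees with the orientation of $\Sigma$ would give a bipartition of $G$. So equality holds again, and $\Sigma$ is the projective plane.

Suppose now that $G$ has a nontrivial tight cut $C$, with contractions $G_1,G_2$. Let $D_i$ be the subgraph of $D$ formed by $E(G_i)$. By Lemma 5 and induction, $D_i$ is connected and embeds in $\Sigma_{b(G_i)}$ with $C$ as one of its faces. The rank identity of Lemma 5 gives $|V(D_1)\cap V(D_2)|=|C|$, so $D_1\cap D_2$ is exactly the cycle $C$. Removing this face from both surfaces and gluing along $C$ gives the required embedding. □

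Fix a perfect matching $M$ of such a graph. Theorem 2 and Lemma 6 give
$$P(G)=\{\chi^M+\nabla p\colon \nabla p\geqslant-\chi^M\},$$
whose constraint matrix is the arc-vertex incidence matrix of $D$. For planar bipartite graphs, these are the classical height functions [16]. Similar orientations of duals on nonorientable surfaces were used by Conforti et al. [5] for the stable set problem.

## 4 Graphs with prescribed minors

All the graphs in this section are obtained from bipartite graphs and odd wheels by splicing.

### 4.1 Splicing.

Let $u\in V(G_0)$ and $v\in V(G_1)$ have the same degree. To *splice* $G_1$ at $u$, delete $u$ and $v$ and join the loose edges according to a bijection between $\delta(u)$ and $\delta(v)$.

**Lemma 8** Let $G$ be obtained from a bipartite matching covered graph $G_0$ by splicing matching covered graphs $G_1,\dots,G_k$ at distinct black vertices. Then $G$ is matching covered, the $k$ splicing cuts are tight, and $b(G)=\sum_{i=1}^k b(G_i)$.

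*Proof* Each black vertex becomes an odd set whose outside neighbors are white. There are as many such sets as white vertices, so every perfect matching has exactly one edge leaving each set.

A perfect matching of $G_0$ can be combined with any perfect matchings of the $G_i$ that agree with it on the cuts. Hence every edge of $G$ lies in a perfect matching. Finally, $G$ is connected because no $G_i$ has a cut vertex. □

Consider the wheel with hub $h$ and rim $r_0\dots r_{2k}$, where $k\geqslant1$. It is a brick. If $s_j$ is the value on the spoke $hr_j$, the vertex equations say that $\sum_js_j=0$ and that $r_{j-1}r_j$ has value
$$s_{j+1}+s_{j+3}+\dots+s_{j+2k-1},$$
with indices modulo $2k+1$.

Given a black vertex $u$ of degree $2k+1$ and a cyclic order of $\delta(u)$, we splice the wheel through its hub, matching this order with $hr_0,hr_2,hr_4,\dots$. Lemma 5 then gives the following rule.

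> (W) Splicing a wheel at $u$ leaves the old coordinates of $L$ unchanged and adds, as new coordinates, the $2k+1$ sums of $k$ consecutive edges of $\delta(u)$.

Next, let $H$ be a loopless graph of minimum degree at least three. Color its vertices black and subdivide each edge by a white vertex. Then add $|E(H)|-|V(H)|$ *extra* black vertices, each adjacent to every white vertex. Call the result $\widehat H$.

**Lemma 9** The graph $\widehat H$ is matching covered. Contracting in $N(\widehat H)$ the edges at the extra vertices gives $M^*(H)$ with every element doubled in parallel.

*Proof* The color classes have equal size. A nonempty set $S\subseteq V(H)$ has at least $3|S|/2$ neighbors, and a black set containing an extra vertex is adjacent to all white vertices. So $\widehat H$ is matching covered. The second assertion follows from $N(\widehat H)=M^*(\widehat H)$. □

### 4.2 From drawings to matching covered graphs.

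A *$b$-disk drawing* of a graph is a drawing on the sphere together with $b$ disjoint closed disks. The disks contain no vertex, the drawing meets each of them in one or more diameters, and there is no crossing outside them.

An embedding in $\Sigma_b$ gives a drawing with at most $b$ disks. Choose the core curves of the crosscaps transverse to the graph, replace their thin Möbius neighborhoods by disks, and forget the disks that meet no edge.

The next proof uses the overlay of a plane graph and its dual, familiar from the Temperley bijection [10].

**Lemma 10** Let $D$ be a simple graph with a $b$-disk drawing. Let $\Delta_1,\dots,\Delta_s$ be disjoint triangles of $D$ that avoid the disks and bound empty regions. Then there is a matching covered graph $G$ with $b(G)=b$ and $N(G)$ graphic, a model $\pi$ of $M(D)$ in $N(G)$, and distinct vertices $v_1,\dots,v_s$ of degree three with $\pi(\delta(v_i))=\Delta_i$.

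*Proof* We first build a planar bipartite graph, and then restore the crossings with wheels.

**Step 1.** Consider a disk with $k$ diameters. Erase them and turn the boundary of the disk into a cycle $q_0\dots q_{2k}$. Here $q_i$ and $q_{i+k}$ are the ends of a diameter for $0\leqslant i<k$, and $q_{2k}$ is an additional vertex. Do this for every disk. Call the disks and the regions bounded by the $\Delta_i$ the *marked faces*.

Triangulate the rest of the sphere so that the triangulation contains the drawn curves, adding no vertex on the boundaries of marked faces. After subdividing, we may assume that the triangulation is simplicial and that each of its triangles has a vertex off these boundaries. We obtain a connected simple plane graph $D_0$ whose faces are bounded by cycles, no two of which share more than one edge.

Let $Q$ be the plane bipartite graph with a white vertex for each edge of $D_0$ and a black vertex for each vertex and each face of $D_0$. Each edge of $D_0$ is adjacent to its two ends and its two faces. Since $D_0$ and its dual are simple, every 4-cycle of $Q$ bounds a face of $Q$. Delete from $Q$ two vertices of $D_0$, and call the result $G_0$. By Euler's formula, its color classes have equal size.

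Let $S$ be a nonempty proper set of white vertices, with $t$ neighbors in $Q$. The subgraph $Q'$ formed by the edges at $S$ is simple, planar, and bipartite, so
$$4|S|\leqslant 2(|S|+t)-4.$$
In case of equality, every face of $Q'$ would be bounded by a 4-cycle. As $Q'$ has at least five vertices, every face of $Q'$ would then be a face of $Q$, giving $Q'=Q$. This is impossible, so $t\geqslant|S|+3$. Thus $S$ has more than $|S|$ neighbors in $G_0$, and $G_0$ is matching covered.

**Step 2.** The space $L(G_0)$ is the tension space of the planar dual $G_0^*$, oriented so that each $\delta(u)$ is a directed cycle. Splice a wheel at the black vertex of each disk, using the planar cyclic order. By Lemma 8, the resulting graph $G$ is matching covered and has $b$ bricks. By (W), $N(G)$ is the cycle matroid of $G_0^*$ with some chords added, so it is graphic.

Let $X$ be the set of edges of $G_0$ incident with vertices of $D_0$. Apart from isolated vertices, $G_0\setminus X$ is the dual of $D_0$ with each edge subdivided once. Hence $N(G_0)/X$ is $M(D_0)$ with each element doubled. For every face $f$, the edges of $\delta(f)$ correspond, in order, to the boundary edges of $f$.

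By (W), the rim edges become the chords $q_iq_{i+k}$ in $N(G)/X$. The graph $D_0$ with these chords contains a subdivision of $D$ in which the $\Delta_i$ are not subdivided. This gives the model, where $v_i$ is the black vertex of the face bounded by $\Delta_i$. □

### 4.3 The case of $R_{10}$-free matroids.

To follow Seymour's decomposition, we must keep the triangles along which sums are taken available as vertices of the graph.

Let $R$ be a simple binary matroid. A *clique* of $R$ is a single element or a triangle. A *realization* of $R$ with a list $\Delta_1,\dots,\Delta_s$ of cliques, repetitions allowed, consists of:

- a matching covered graph $G$ with $N(G)$ regular;
- a model $\pi$ of $R$ in $N(G)$;
- distinct vertices $v_i$ of degree $r(\Delta_i)+1$ with $\pi(\delta(v_i))=\Delta_i$.

We call $R$ *realizable* if it has a realization with every list.

It suffices to consider lists of triangles. Indeed, replacing an edge with nonzero image by a path of length three adds two parallel elements to $N(G)$ and creates a suitable vertex of degree two. Also, realizability passes to restrictions: compose $\pi$ with a projection onto the span of the restriction along a subspace spanned by elements of $R$.

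We call $R_1\cup R_2$ a *pasting along* $\Delta$ if $\Delta$ is a clique of both matroids and $\langle R_1\rangle\cap\langle R_2\rangle=\langle\Delta\rangle$.

**Lemma 11** Let $R=R_1\cup R_2$ be a pasting along $\Delta$. If each $R_i$ has a realization with the list $\Delta,\mathcal L_i$, then $R$ has a realization with the list $\mathcal L_1,\mathcal L_2$.

*Proof* Let $(G_i,\pi_i)$ be the realizations, let $v_i$ be the vertex assigned to $\Delta$, and let $d\in\{2,3\}$ be its degree. Splice $G_1$ and $G_2$, through $v_1$ and $v_2$, at two black vertices of $K_{d,d}$. Choose the bijections so that the edges of $G_1$ and $G_2$ meeting at a white vertex have the same image in $\Delta$. By Lemmas 5 and 8 and Theorem 4, the resulting graph $G$ is matching covered and $N(G)$ is regular.

Let $X$ be the set of edges at the third black vertex if $d=3$, and let $X=\varnothing$ otherwise. By Lemma 5, a vector of $L(G)$ vanishing on $X$ is a pair of vectors of $L(G_1)$ and $L(G_2)$ taking opposite values at each white vertex. So $N(G)/X$ is the union of $N(G_1)$ and $N(G_2)$, corresponding edges of $\delta(v_1)$ and $\delta(v_2)$ are parallel, and the two spans meet exactly in $\langle\delta(v_1)\rangle$.

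The maps $\pi_1$ and $\pi_2$ agree on this subspace and send it bijectively onto $\langle\Delta\rangle$. Their common extension therefore has kernel $\ker\pi_1+\ker\pi_2$, and it gives a model of $R$. The other listed vertices keep their degrees and their images. □

**Proposition 12** Every simple regular matroid with no $R_{10}$ minor is realizable.

*Proof* First let $R=M(D)$, with a list of triangles. For each listed triangle, add a new triangle joined to it by a matching of three edges. Draw the resulting graph in general position, with the new triangles bounding empty regions, and put a small disk around each crossing. Apply Lemma 10 and contract the joining edges in the model. This shows that graphic matroids are realizable.

By Lemma 11, pastings of realizable matroids are realizable. So are direct sums. Indeed, for $e_i\in R_i$, the sum $R_1\oplus R_2$ is a restriction of the matroid obtained by pasting $R_1$ and $R_2$ to the triangle $\{e_1,e_2,e_1+e_2\}$.

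We now argue by induction on $|R|$, and may assume that $R$ is connected and not graphic. If $R$ is not cographic, Theorem 3 expresses it as a restriction of a direct sum or pasting of two simplifications of proper minors, and we are done.

It remains to treat $R=M^*(H)$, where $H$ is loopless and 3-edge-connected. If $H$ has a 3-edge cut with at least two vertices on each side, then $R$ is the pasting, along this cut, of the cographic matroids of its two contractions. Induction applies again.

Otherwise, every triangle of $R$ is the star of a vertex of degree three in $H$. By Lemma 9, $\widehat H$ realizes $R$ with each triangle listed once. To repeat a triangle $\Delta$, apply Lemma 11 with $R_2=\Delta$, which is graphic. □

### 4.4 The case of rational matroids.

A matching covered graph is *solid* if every cut whose two contractions are matching covered is tight. Odd wheels are solid, and a matching covered graph is solid if its bricks are [3]. The next proof encodes linear equations by flows with equality constraints, as Itai does in [9].

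**Theorem 13** Every matroid representable over $\mathbb Q$ is a minor of $T(G)$ for some solid graph $G$.

*Proof* It suffices to obtain the kernel of any integer matrix from some $L(G)$ by setting coordinates to zero and forgetting coordinates.

Introduce auxiliary variables for partial sums and for copies of variables. The kernel becomes a coordinate projection of the solution set of a system of equations $x+y+z=0$ and $x=\pm y$. We may assume that each equation has distinct variables and that each variable occurs in exactly one equation of the first kind.

For each equation of the first kind, take two new vertices joined by three directed paths, one for each variable. For each equation $x=\pm y$, subdivide the paths of $x$ and $y$ by a common new vertex $u$, and add a fifth edge from $u$ to an end of one of the paths. The paths have no other inner vertices. The resulting graph $H$ is loopless and has minimum degree at least three.

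In $L(\widehat H)$, set to zero the edges at the extra vertices and both halves of every fifth edge. What remains is the space of circulations on the union of the paths. At each $u$, order the edges as $a,a',c,c',d$, where $a,a'$ belong to the path of $x$, and $c,c'$ belong to the path of $y$. Splice a wheel at $u$ in this order.

By (W), we can set the coordinates $a+a'$ and $a'+c$ to zero. The first condition makes the flow conserved on each of the two paths separately. The second gives $x=\pm y$, and the sign is chosen by exchanging $c$ and $c'$ if necessary. All bricks of the resulting graph are odd wheels, so it is solid. □

## 5 Excluded minors and the number of bricks

We now prove that Proposition 12 is best possible and that, for 4-connected graphs, so is the number of bricks obtained from Lemma 10. The difficulty is that a minor of $N(G)$ need not come from a matching covered graph. We therefore contract only elements that define facets.

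### 5.1 Passing to facets.

Fix a simple connected binary matroid $R$ with at least two elements. An element $e$ of a matroid $N$ is *critical* if $N/e$ has no $R$ minor. We call $N$ *$R$-critical* if it has an $R$ minor and is spanned by its critical elements.

**Lemma 14** If $N(G)$ is regular and has an $R$ minor, then there is a matching covered graph $G'$ with $b(G')\leqslant b(G)$ such that $N(G')$ is regular and $R$-critical.

*Proof* Among the matching covered graphs $G'$ with $b(G')\leqslant b(G)$ for which $N(G')$ is regular and has an $R$ minor, choose one minimizing $\dim P(G')$. By Lemma 6 and Theorem 2, every facet of $P(G')$ is defined by an inequality $x_e\geqslant0$. Since $P(G')$ is bounded, the edges defining facets span $N(G')$. We show that every such edge $e$ is critical.

Let $Z$ be the set of edges that vanish on the facet of $e$, and let $G_1,\dots,G_c$ be the components of $G'\setminus Z$. They are matching covered, and the facet is the product of the $P(G_i)$. Its linear space is $\{x\in L(G')\colon x_e=0\}$. Hence, up to loops,
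$$N(G')/e=N(G_1)\oplus\dots\oplus N(G_c).$$

Comparing dimensions with Theorem 1 gives $\sum_ib(G_i)=b(G')+c-|Z|$. We have $|Z|\geqslant c$, because $Z$ is nonempty and $G'$ is bridgeless. So $b(G_i)\leqslant b(G')$ for each $i$.

If $N(G')/e$ had an $R$ minor, then some $N(G_i)$ would have one, because $R$ is connected. This would contradict the choice of $G'$. □

**Lemma 15** Let $\pi$ be a model of $R$ in a binary matroid $N$. Let $(A,B)$ be a partition of $N$, and put $W=\langle A\rangle\cap\langle B\rangle$. Then $\pi\langle A\rangle\cap\pi\langle B\rangle=\pi W$. If moreover $\pi\langle A\rangle=\langle R\rangle$, the following hold.

1. We have $\pi\langle B\rangle=\pi W$, and $\pi$ restricts to a model of $R$ in $A\cup W^*$.
2. If $X\subseteq B$ contains a critical element and $\langle B\rangle=W\oplus\langle X\rangle$, then the projection of $B$ to $W$ along $\langle X\rangle$ misses a vector of $W^*$.
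3. If some critical element lies outside $\langle A\rangle$, then $\dim W\geqslant2$.

*Proof* Write $\ker\pi=K_A+K_B$, where $K_A$ and $K_B$ are spanned by elements of $A$ and $B$, respectively. Suppose $\pi a=\pi a'$ with $a\in\langle A\rangle$ and $a'\in\langle B\rangle$. Then $a+k=a'+k'$ for some $k\in K_A$ and $k'\in K_B$, and this vector lies in $W$. This proves the first assertion.

Statement 1 follows, since $\ker\pi\cap\langle A\rangle=K_A+(K_B\cap W)$ is spanned by elements of $A\cup W^*$.

If Statement 2 failed, $N/X$ would contain all the vectors of $A\cup W^*$, and so it would have an $R$ minor.

Finally, a critical element outside $\langle A\rangle$ extends to a set $X$ as in Statement 2. The projection of $B$ spans $W$, so it contains $W^*$ whenever $\dim W\leqslant1$. This proves Statement 3. □

### 5.2 The case of $R_{10}$.

**Lemma 16** There is no matching covered graph $G$ such that the simplification of $N(G)$ is $R_{10}$.

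*Proof* Suppose that $G$ is such a graph. Every edge lies in a circuit $\delta(v)$ of size at least two, so $N(G)$ has no loop. Hence all its circuits have even size.

Since $R_{10}$ is not cographic, $G$ is not bipartite. Let $J$ be a brick of $G$, with its parallel edges kept, and say that it has $n$ vertices and $m$ edges. By Lemma 5, $N(J)$ is a restriction of $N(G)$, so $m-n\leqslant5$.

The degrees of $J$ are sizes of circuits and are at least three, so they are at least four. Thus $m\geqslant2n$. Since $n$ is even and at least four, we get $n=4$ and $m\in\{8,9\}$.

Every perfect matching of $J$ has exactly one edge that avoids a given vertex $v$. As in Lemma 5, the edges avoiding $v$ therefore form a circuit. So does $\delta(v)$, and hence $m$ is even. It follows that $m=8$, that $J$ is 4-regular, and that $E(J)$ has rank four.

Some edge $f$ of $G$ is therefore not spanned by $E(J)$. It lies inside a set of vertices that was shrunk to a vertex of $J$. The cut $C$ of this set is tight and has four edges. One $C$-contraction contains $E(J)$ and the other contains $C\cup\{f\}$, so both have rank at least four. By Lemma 5, their ranks sum to $5+3$, so both equal four.

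Thus $R_{10}$ is covered by two hyperplanes with four common elements. Its hyperplanes have at most six elements, so these two cover at most eight of its ten elements, a contradiction. □

**Theorem 17** A matroid is a minor of $T(G)$ for some matching covered graph $G$ with $P(G)$ box-TDI if and only if it is regular and has no $R_{10}$ minor.

*Proof* The class of regular matroids with no $R_{10}$ minor is closed under duality. By Lemma 6, it suffices to prove the statement for minors of the regular matroids $N(G)$.

($\Leftarrow$) Replace each element of the given matroid by three elements in series. The result is simple and regular, has no $R_{10}$ minor, and has the given matroid as a minor. Apply Proposition 12.

($\Rightarrow$) Minors of regular matroids are regular. Suppose that a regular $N(G)$ has an $R_{10}$ minor, with model $\pi$. By Lemma 14, we may assume that $N(G)$ is $R_{10}$-critical.

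If its simplification is not 3-connected, then $N(G)$ has a partition $(A,B)$ with $\dim(\langle A\rangle\cap\langle B\rangle)\leqslant1$ and neither side spanning. By Lemma 15, the subspaces $\pi\langle A\rangle$ and $\pi\langle B\rangle$ cover $R_{10}$ and meet in dimension at most one. As $R_{10}$ is 3-connected, one of them is the whole space, say $\pi\langle A\rangle$. Statement 3 of Lemma 15 then puts every critical element in $\langle A\rangle$, a contradiction.

So the simplification is 3-connected, and it is $R_{10}$ by Theorem 3. This contradicts Lemma 16. □

### 5.3 The case of 4-connected graphs.

We first describe what happens when a projection as in Lemma 15 always misses a vector. The next lemma is a variant of the rooted triangle argument underlying 3-sums [19].

**Lemma 18** Let $B$ be a binary matroid and $W\subseteq\langle B\rangle$ a subspace of dimension two. Then one of the following holds.

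1. There is $X\subseteq B$ with $\langle B\rangle=W\oplus\langle X\rangle$ such that the projection of $B$ to $W$ along $\langle X\rangle$ contains $W^*$.
2. There are a decomposition $\langle B\rangle=Y_1\oplus Y_2\oplus Y_3$ and vectors $z_j\in Y_j$ such that $B\subseteq Y_1\cup Y_2\cup Y_3$ and $W^*=\{z_1+z_2,z_1+z_3,z_2+z_3\}$.

*Proof* Suppose first that $B$ is connected. We prove Statement 1 by induction on $|B|$. If $B\subseteq W$, connectivity forces $W^*\subseteq B$. Otherwise, take $e\in B\setminus W$. By a theorem of Tutte [15, Theorem 4.3.1], $B\setminus e$ or $B/e$ is connected. Deleting $e$ preserves the span, and contracting $e$ is injective on $W$. So induction applies in either case.

In general, $\langle B\rangle$ is the direct sum of the spans of the components of $B$. If $W$ projects injectively to one of these spans, contract the other components and use the connected case.

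Otherwise, write $W^*=\{w_1,w_2,w_3\}$. Assign to each component an index $j$ such that $w_j$ projects to zero in its span, and let $Y_j$ be spanned by the components with index $j$. The two vectors of $W^*\setminus\{w_j\}$ have the same projection $z_j$ to $Y_j$. This gives Statement 2. □

**Lemma 19** Let $H$ be a simple 4-connected nonplanar graph. Every regular $M(H)$-critical matroid is graphic.

*Proof* Put $R=M(H)$. It has rank at least four and is vertically 4-connected [15, Section 8.6]. Thus two proper subspaces of $\langle R\rangle$ that cover $R$ meet in dimension at least three.

Let $\pi$ be a model of $R$ in a regular matroid $N$. A *core* consists of a set $K\subseteq\langle N\rangle$ that contains $0$ and forms a graphic matroid, together with subspaces $S_1,\dots,S_t$ of $\langle N\rangle$. Writing $U=\langle K\rangle$, we require that:

- every element of $N$ lies in $K$ or in some $S_i$;
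- the $S_i$ are independent modulo $U$;
- $S_i\cap U\subseteq K$, $\dim(S_i\cap U)\leqslant2$, and $\dim\pi S_i\leqslant2$ for all $i$.

Note that every element of $N$ lying in $U$ lies in $K$.

**Step 1.** We show by induction on $|N|$ that a core exists, whether or not $N$ is $R$-critical. If $N$ is graphic, let $K$ consist of its vectors and $0$.

The matroid $N$ is not cographic, since $H$ is nonplanar. It is not $R_{10}$, since $R$ is graphic and has at least ten elements. So we may assume that Theorem 3 gives a partition $(A,B)$ and a subspace $W$. By Lemma 15 and vertical 4-connectivity, we may assume that $\pi\langle A\rangle=\langle R\rangle$. Then $\pi\langle B\rangle=\pi W$, and by induction $A\cup W^*$ has a core for the restriction of $\pi$.

If $W\subseteq U$, then $W\subseteq K$, and we add $\langle B\rangle$ as a new subspace. Otherwise, $W\setminus U$ consists of one vector, of two vectors congruent modulo $U$, or of three vectors with sum zero. By independence, these vectors lie in a single $S_i$. They span $W$, so $W\subseteq S_i$, and we replace $S_i$ by $S_i+\langle B\rangle$.

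In both cases we obtain a core of $N$, because $\langle A\rangle\cap\langle B\rangle=W$ and $\pi\langle B\rangle=\pi W$.

**Step 2.** Now let $N$ be $R$-critical, and choose a core with $\dim U$ maximum. It suffices to show that $U=\langle N\rangle$. If not, there is a critical element $e\notin U$, say $e\in S_1$.

Let $B$ be the set of elements in $S_1\setminus U$, and let $A$ be the set of the other elements. By independence, $W=\langle A\rangle\cap\langle B\rangle$ lies in $S_1\cap U$. In particular, $e\notin\langle A\rangle$. Since $\dim\pi\langle B\rangle\leqslant2$, vertical 4-connectivity gives $\pi\langle A\rangle=\langle R\rangle$. Statement 3 of Lemma 15 now shows that $W=S_1\cap U$ and $\dim W=2$.

Apply Lemma 18 to $B/e$ and the image of $W$. Its first outcome is excluded by Statement 2 of Lemma 15. So there are subspaces $Y_1,Y_2,Y_3$ of $\langle B\rangle$ that contain $e$, cover $B$, and are independent modulo $\langle e\rangle$. There are also vectors $z_j\in Y_j$ such that, modulo $\langle e\rangle$,
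$$W^*=\{z_1+z_2,\ z_1+z_3,\ z_2+z_3\}.$$
After adding $e$ to $z_2$ or $z_3$ as needed, this equality holds exactly.

Let $\Omega=\{0,e,z_1,z_2,z_3\}$, let $K_0=\Omega+\Omega$, and let $U_0=\langle\Omega\rangle$. The distinct nonzero members of $\Omega$ are linearly independent. So the nonzero vectors of $K_0$ represent the complete graph on $\Omega$, in which $W^*$ is a triangle. Since $W\subseteq U_0\subseteq S_1$, we have $U_0\cap U=W$. Hence $K\cup K_0$ is graphic: it is obtained by gluing two graphs along a triangle.

We claim that $K\cup K_0$, with the subspaces $Y_1,Y_2,Y_3,S_2,\dots,S_t$, is a core. These sets cover $N$, and $\pi Y_j\subseteq\pi S_1$. Suppose that
$$y_1+y_2+y_3+s_2+\dots+s_t\in U+U_0,\qquad y_j\in Y_j,\quad s_i\in S_i.$$
Independence modulo $U$ gives $s_i\in U$ and $y_1+y_2+y_3\in U_0$. Independence modulo $\langle e\rangle$ then gives $y_j\in\langle e,z_j\rangle$.

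So the new subspaces are independent modulo $U+U_0$. The same computation shows that their intersections with $U+U_0$ are $\langle e,z_j\rangle\subseteq K_0$ and $S_i\cap U\subseteq K$. This proves the claim. Since $e\in U_0\setminus U$, it contradicts the maximality of $\dim U$. □

**Theorem 20** Let $H$ be a simple 4-connected graph. Among the matching covered graphs $G$ such that $P(G)$ is box-TDI and $T(G)$ has an $M^*(H)$ minor, the minimum of $b(G)$ is $\tilde\gamma(H)$.

*Proof* An embedding of $H$ in $\Sigma_{\tilde\gamma(H)}$ gives a drawing with at most $\tilde\gamma(H)$ disks. Lemmas 6 and 10 then give such a graph $G$ with $b(G)\leqslant\tilde\gamma(H)$.

Conversely, let $G$ be any such graph. We may assume that $H$ is nonplanar. By Lemmas 6, 14, and 19, there is a matching covered graph $G'$ with $b(G')\leqslant b(G)$ such that $N(G')$ is graphic and has an $M(H)$ minor. By Theorem 7, $N(G')=M(D)$ for a graph $D$ embedded in $\Sigma_{b(G')}$.

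Whitney's theorem says that a simple 3-connected graph is determined by its cycle matroid, up to isolated vertices [15, Section 5.3]. So $H$ is a minor of $D$, and $\tilde\gamma(H)\leqslant b(G')\leqslant b(G)$. □

The known nonorientable genus of complete graphs [18] gives the following.

**Corollary 21** Let $n\geqslant5$. The least number of bricks of a matching covered graph $G$ such that $P(G)$ is box-TDI and $T(G)$ has an $M^*(K_n)$ minor is $\lceil(n-3)(n-4)/6\rceil$ if $n\neq7$, and is three if $n=7$.

## Further questions

The upper bound in Theorem 20 holds for every simple graph, whereas the lower bound uses 4-connectivity in Lemma 19. *Does the equality hold for all 3-connected graphs?*

Theorem 17 determines the regular tight cut matroids only up to minors. *Which regular matroids are themselves tight cut matroids?*

Lastly, Theorem 17 shows that these matroids decompose into graphic and cographic pieces, and Theorem 7 explains the purely cographic case. *Can such a decomposition be read directly from the graph?* This could give the explicit totally unimodular description sought in [8] in full generality.
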